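# Convexity and the Stability of Backward Simulation for Stochastic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backward simulation algorithm of Shen and Weng (2019) draws post-action values from an artificial distribution and fits continuation functions over a shape-preserving sieve. Its error bound grows geometrically with the number of time steps. This paper asks whether a shape constraint can stop that growth, and which constraint is needed. The answer is a lower bound on the Hessian. For two classes of control models, we find the sharp $L^2$ Lipschitz constant of the Bellman operator on convex and semiconvex functions, in every dimension and without any smoothing by noise. Monotonicity and concavity give no finite constant. We deduce a finite-sample error bound that needs neither Bellman completeness nor coverage of all policies. For periodic diffusions with controlled drift, the constrained algorithm converges uniformly as the time step vanishes, whereas the unconstrained one can fail for every sieve degree. For the variable annuity of Shen and Weng, the factor that compounds over the whole contract is below $1.07$.

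## 1 Introduction

Least-Squares Monte Carlo (LSMC) algorithms solve a Bellman equation by replacing each conditional expectation with a regression (Carriere 1996; Longstaff and Schwartz 2001; Tsitsiklis and Van Roy 2001). In optimal stopping, the Bellman operator is non-expansive in $L^2$ of the law of the state process. Regression is a projection in the same norm, so errors are never magnified.

In a control problem the law of the state depends on the unknown policy, and the user must choose where to sample. Shen and Weng (2019) sample the *post-action value* from an artificial distribution. Their Backward Simulation and Backward Updating (BSBU) algorithm also constrains the fit to be monotone, convex or concave, in order to reduce its sensitivity to the number $J$ of basis functions. With $M$ samples, $T$ steps and approximation error $\rho_J$, their error bound has order
$$\sqrt{\psi^{T-1}(J/M+\rho_J^2)} .$$
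For an orthonormal basis their proof takes $\psi=32$, with or without a shape constraint.

Other analyses meet the same obstacle. Balata and Palczewski (2018) assume a bounded transition density, and their estimate contains a power of that bound with exponent proportional to $T$. Munos and Szepesvári (2008) avoid geometric growth when the sampling law covers all policies and the regression class is nearly closed under the Bellman operator, or *Bellman complete*. Van der Laan and Kallus (2025a,b) dispense with completeness by occupancy weighting, for policy evaluation and locally for control. Haußmann et al. (2026) treat continuous actions and deterministic dynamics, with bounds that involve the completeness error. Convexity is used by Yee (2017) as a means of approximation.

This paper asks whether the shape constraint can itself make the recursion stable, and makes four contributions. Firstly, we show that maximizing against a convex function cannot concentrate post-action values. This gives a sharp value of $\psi$, together with a converse. Secondly, we bound the error of constrained least squares by a sum of squared one-step errors. Thirdly, we prove convergence uniformly in the time step for diffusions whose noise may be degenerate or absent. Finally, we verify all hypotheses for the contract of Shen and Weng, without truncating its account value.

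Several ideas come from elsewhere. The closest is the $L^1$ stability of semiconcave approximate solutions of Hamilton–Jacobi equations, due to Lin and Tadmor (2001); see Basti and Camilli (2025) for recent $L^p$ estimates for grid schemes. Theorem 1 is a discrete-time counterpart of that stability, and we use it to control projections onto general convex sieves from random data. Its Jacobian computation is the contact-set argument of Alexandrov, Bakelman and Pucci (Caffarelli and Cabré 1995, Chapter 3). Adding squared errors goes back to Tsitsiklis and Van Roy (2001), and our use of the matrix Chernoff bound follows Cohen et al. (2013). Theorem 3(ii) adapts an energy argument of Tadmor (1989).

Section 2 describes the algorithm and poses the questions. Section 3 answers them, Section 4 treats the insurance contract, and Section 5 concludes. All proofs are in the appendix.

## 2 Basic Framework and Motivations

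### 2.1 The Control Model

The state evolves in $\mathbb R^d$ by $X_{t+1}=H(K(X_t,a_t),\varepsilon_{t+1})$, with actions $a_t\in A$ and i.i.d. innovations. The post-action value is $K(X_t,a_t)\in\mathbb R^d$. Given rewards $f_t$ and a discount factor $\varphi\in(0,1]$, put
$$S_tu(x)=\sup_{a\in A}\big[f_t(x,a)+u(K(x,a))\big],\qquad Pv(k)=\varphi\,\mathbb E\,v(H(k,\varepsilon)).$$
We absorb the discount into the continuation function $C_t$, so the Bellman equation reads
$$V_T=f_T,\qquad C_t=PV_{t+1},\qquad V_t=S_tC_t .$$

### 2.2 The BSBU Algorithm

Fix an artificial distribution $\mathsf Q$ with density $q$, and sieves $\mathcal H_t$. Set $\hat V_T=f_T$. For $t=T-1,\dots,0$, perform two steps with fresh samples.

1. **Backward simulation.** For $m\le M$, independently draw $Z^{(m)}\sim\mathsf Q$ and $\varepsilon^{(m)}$. Put $Y^{(m)}=\varphi\hat V_{t+1}(H(Z^{(m)},\varepsilon^{(m)}))$.
2. **Backward updating.** Let $\hat C_t$ be a measurable minimizer of $\sum_m(Y^{(m)}-h(Z^{(m)}))^2$ over $h\in\mathcal H_t$. Put $\hat V_t=S_t\hat C_t$.

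For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathsf Q)$. For matrices, $\|\cdot\|$ is the operator norm. We suppose that $H(Z,\varepsilon)$ has a density $\tilde q$ when $Z\sim\mathsf Q$. This requires no noise: if $H(k,\varepsilon)=k$, then $\tilde q=q$.

### 2.3 Challenges and Motivations

The regression controls an average error under $\mathsf Q$, but the maximization may steer many states into a small region where that error is large. If $K(x,a)=x+a$ and $A=\mathbb R^d$, a policy can send every state to one point, so no $\mathsf Q$ covers all policies. This suggests three questions.

- **(Q1)** *Which shape constraints prevent the maximization from magnifying an $L^2$ error?*
- **(Q2)** *Does the benefit survive estimation from a finite sample?*
- **(Q3)** *Does the algorithm remain accurate as the decision dates become dense?*

## 3 Main Results

### 3.1 Shape Constraints and the Amplification Factor

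Let $\mathcal U(L,\Lambda)$ be the set of $L$-Lipschitz functions $u$ for which $u+\Lambda|\cdot|^2/2$ is convex. These functions are called *semiconvex*, and $\Lambda=0$ is ordinary convexity.

**Assumption 1.** One of the following holds for all $t$.

**(A) Shift actions.** The set $A\subset\mathbb R^d$ is compact, $K(x,a)=x+a$, and $\Lambda=0$. The reward is continuous and satisfies
$$f_t(x,a)+f_t(x',a')\le f_t(x,a')+f_t(x',a)\quad\text{whenever }x+a=x'+a'. \tag{1}$$
There is a constant $w$ with $\tilde q(x)\le w\,q(x+a)$ for all $x$ and all $a\in A$. Put $\theta=w$.

**(B) Affine actions.** Here $A=\mathbb R^p$ and $K(x,a)=K^0(x)+K^1(x)a$. The functions $K^0,K^1,f_t$ are $C^2$, and $-D_a^2f_t\succeq\lambda I$ for some $\lambda>0$. Define
$$a^*(x,\xi)=\arg\max_a\,[f_t(x,a)+\xi\cdot K(x,a)],\qquad \Gamma(x,\xi)=K(x,a^*(x,\xi)).$$
For each $|\xi|\le L$, the map $\Gamma(\cdot,\xi)$ is injective, and for all $x$,
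$$D_\xi\Gamma\preceq\gamma I,\qquad |\det D_x\Gamma|\ge\mu>0,\qquad \tilde q(x)\le w\,q(\Gamma(x,\xi)).$$
Put $\theta=w(1+\gamma\Lambda)^p/\mu$.

Condition (1) holds for every reward of the form $f^0(x)+r(a)$, with no concavity required of $r$. The constant $w$ compares the sampling densities at points one move apart, and involves no occupancy measure.

**Theorem 1 (Amplification Factor).** *Under Assumption 1, all $u,v\in\mathcal U(L,\Lambda)$ satisfy*
$$\int(S_tu-S_tv)^2\,\tilde q\,dx\le\theta\int(u-v)^2\,q\,dk. \tag{2}$$
*Consequently,*
$$\|PS_tu-PS_tv\|^2\le\psi\,\|u-v\|^2,\qquad \psi:=\varphi^2\theta. \tag{3}$$

The mechanism is clearest in case (A). Against a strictly convex function, two different states never choose the same post-action value. An error at one post-action value is therefore counted at most once, however many actions there are.

The next result completes the answer to (Q1). It is stated for Lebesgue measure, for which $w=1$.

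**Proposition 1 (Sharpness).**

*(i) Let $u$ be continuous and not convex. There are a two-action model of type (A) and a nonzero $\beta\in C_c^\infty$ such that, for all small $s$,*
$$\int\big(S(u+s\beta)-Su\big)^2=2\int(s\beta)^2 .$$

*(ii) Let $A=\mathbb R^d$, $K(x,a)=x+a$ and $f(x,a)=-|a|^2/(2\gamma)$. Let $L,\Lambda>0$. The ratio $\int(Su-Sv)^2\big/\int(u-v)^2$ has supremum at least $(1+\gamma\Lambda)^d$ over $u,v\in\mathcal U(L,\Lambda)$ with $0\ne u-v\in C_c^\infty$. This remains true if $u$ and $v$ must be concave and increasing in each coordinate.*

Thus convexity is necessary in case (A), and the constant in case (B) cannot be lowered. Letting $\Lambda\to\infty$ shows that monotonicity, concavity and a Lipschitz bound, even together, give no finite factor.

### 3.2 Convergence Analysis

**Assumption 2.** Each $C_t$ belongs to $\mathcal U(L,\Lambda)\cap L^2(\mathsf Q)$. Each $\mathcal H_t$ is a nonempty closed convex subset of this class, with diameter at most $D$. Differences of elements of $\mathcal H_t$ lie in a linear space of dimension at most $J$, on which $\sup|h|\le\Upsilon\|h\|$. For every possible $\hat V_{t+1}$, the response at step $t$ satisfies $\mathbb E\operatorname{Var}(Y\mid Z)\le\nu_t$.

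Define the approximation, completeness and sampling errors by
$$\rho_t=\operatorname{dist}(C_t,\mathcal H_t),\qquad \omega_t=\sup_{u\in\mathcal H_{t+1}}\operatorname{dist}(PS_{t+1}u,\mathcal H_t),\qquad s_t^2=\frac{\Upsilon^2\nu_t}{M}+D^2e^{-M/(9\Upsilon^2)},$$
with $\omega_{T-1}=\rho_{T-1}$.

**Theorem 2 (Algorithm Error).** *Suppose that Assumptions 1 and 2 hold and $M\ge34\Upsilon^2\max\{T,\log J\}$. Then*
$$\mathbb E\|\hat C_t-C_t\|^2\le3\sum_{j=t}^{T-1}\psi^{\,j-t}\Big[\rho_j\min\{\rho_j,\,4(\omega_j+s_j)\}+\frac{\rho_j^2}{T}+17s_j^2\Big]. \tag{4}$$

By (2), a corresponding bound holds for $\hat V_t-V_t$.

Taking the first entry of the minimum shows that only the true continuation functions need to be approximated. When $\psi^T$ is bounded, the root mean squared error is at most a constant times $\sqrt T\max_j(\rho_j+s_j)$. When $\psi<1$, the factor $\sqrt T$ may be replaced by $(1-\psi)^{-1/2}$. This answers (Q2).

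The second entry is useful for short time steps. One step then moves a function only slightly, so $\omega_j$ is small and the bias terms have a bounded sum.

### 3.3 Dense Decision Dates

Fix a maturity $\tau$ and put $\delta=\tau/T$. On the torus $(\mathbb R/2\pi\mathbb Z)^d$, take $\varphi=1$ and
$$\begin{aligned}K(x,a)&=x+\delta\,(b(x)+Ba),& H(k,\varepsilon)&=k+\sqrt\delta\,\Sigma\varepsilon,\\ f_t(x,a)&=\delta\,\big(\ell(x)-|a|^2/2\big),& f_T&=g.\end{aligned} \tag{5}$$
The functions $b,\ell,g$ are periodic and $C^2$, and $\varepsilon$ is standard normal. The matrices $B$ and $\Sigma$ are arbitrary. No convexity is assumed of the data.

Let $b_i,\ell_i,g_i$ bound the norms of the $i$-th derivatives of $b,\ell,g$. Set
$$L=e^{\tau b_1}(g_1+\tau\ell_1),\qquad \Lambda=e^{2\tau b_1}(g_2+\tau b_2L+\tau\ell_2).$$
Let $\mathsf Q$ be uniform. The *raw sieve* consists of the real trigonometric polynomials of degree at most $n\ge1$ in each variable, so $J=(2n+1)^d$. The *semiconvex sieve* consists of those that lie in $\mathcal U(L,\Lambda)$ and are bounded in absolute value by $g_0+\tau\ell_0$.

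**Theorem 3 (Uniformity in the Time Step).**

*(i) Suppose $\delta b_1\le1/2$ and $M\ge34J\max\{T,\log J\}$. With the semiconvex sieve,*
$$\max_t\mathbb E\|\hat C_t-C_t\|^2\le c\left(\min\Big\{\frac T{n^{3}},\ \frac1{n^{3/2}}+\frac{\|\Sigma\|^2}{n}\Big\}+\frac JM\right).$$
*The constant $c$ is independent of $T,n,M$, and depends on $\Sigma$ only through an upper bound for its norm.*

*(ii) Take $d=p=1$, $b=\ell=0$, $B=1$, $\Sigma=0$, $g=\cos$ and $\tau=8$, so that $C_0\le1$. With the raw sieve, $\hat C_0$ converges in probability as $M\to\infty$ to a deterministic function. For every $n\ge1$, the mean of this function tends to $2$ as $T\to\infty$.*

The answer to (Q3) therefore depends on the constraint. With it, a prescribed accuracy is reached by one degree $n$ for all small time steps. Without it, unlimited simulation can return twice the largest attainable reward, at every degree.

## 4 Application: Pricing a Variable Annuity

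### 4.1 Model Setup

We use the contract of Shen and Weng (2019, Sections 4 and 5). The state consists of the account value $W\ge0$ and the date $i$ of the first withdrawal, with $i=0$ if none has occurred. Let $G_i\ge0$ be the guaranteed amount and $\kappa\in[0,1]$ the penalty rate. With interest rate $r\ge0$ and fee rate $\alpha\ge0$,
$$\varphi=e^{-r\delta},\qquad \log\varepsilon\sim N\big((r-\alpha-\sigma^2/2)\delta,\ \sigma^2\delta\big).$$

We have $V_T(W,i)=W$ and $C_t(k,i)=\varphi\,\mathbb EV_{t+1}(k\varepsilon,i)$. For $1\le t<T$, the holder waits, takes the guaranteed amount, or empties the account:
$$V_t(W,i)=\max\big\{C_t(W,i),\ G_i+C_t((W-G_i)_+,i'),\ W-\kappa(W-G_i)_++C_t(0,i')\big\}. \tag{6}$$
Here $i'=i$ if $i\ge1$, and $i'=t$ if $i=0$. The price is $C_0(1,0)$. The numbers $C_t(0,i)$ follow from a deterministic recursion and are known.

### 4.2 A Convexity-Preserving BSBU Algorithm

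Capping the account can destroy convexity. We use instead the classical perspective transformation
$$u^\sharp(y)=(1-y)\,u\Big(\frac y{1-y}\Big),\qquad 0\le y<1,$$
under which $u$ is convex exactly when $u^\sharp$ is. In this section,
$$\|u\|^2=\int_0^1(u^\sharp)^2\,dy=\int_0^\infty u(k)^2(1+k)^{-4}\,dk .$$

For each $(t,i)$, draw $M$ uniform variables $U$ on $(0,1)$ and set $Z=U/(1-U)$. Estimate $C_t(\cdot,i)^\sharp$ by regressing $\varphi\hat V_{t+1}(Z\varepsilon,i)/(1+Z)$ on $U$. The sieve consists of the degree-$n$ polynomials whose Bernstein coefficients satisfy
$$\beta_{j+1}-2\beta_j+\beta_{j-1}\ge0,\qquad \beta_0=C_t(0,i),\qquad \beta_0+n(\beta_1-\beta_0)\ge0,\qquad \beta_n\le1. \tag{7}$$
The first condition is the convexity constraint listed by Shen and Weng. Each regression remains a quadratic program.

**Theorem 4 (Pricing Error).** *Suppose $M\ge34(n+1)^2\max\{T,\log(n+1)\}$. Put $c_0=\max\{1,\max_{t,i}C_t(0,i)\}$ and*
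$$\psi=\exp\big(\delta\max\{r-3\alpha+3\sigma^2,\ \alpha-3r+\sigma^2\}\big),$$
$$\mathcal E=\frac{c_0^2}{n^{3/2}}+17\Big[\frac{(n+1)^2(e^{\sigma^2\delta}-1)}{M}+e^{-M/(9(n+1)^2)}\Big].$$
*Then*
$$\mathbb E\|\hat C_t(\cdot,i)-C_t(\cdot,i)\|^2\le3\max\{1,\psi^T\}\,\mathcal E\times\begin{cases}T,&i\ge1,\\ T^2,&i=0.\end{cases}$$
*Moreover, $|\hat C_0(1,0)-C_0(1,0)|^3\le48\,\|\hat C_0(\cdot,0)-C_0(\cdot,0)\|^2$.*

The factor $\psi^T$ depends on the maturity but not on the withdrawal frequency. Shen and Weng take $r=0.03$, $\alpha=0.01$, $\sigma=0.15$ and $T\delta=1$. These values give $\psi^T=e^{0.0675}<1.07$.

## 5 Conclusion

A lower bound on the Hessian prevents greedy actions from concentrating the artificial distribution. In the models studied here, it determines the sharp amplification factor, removes the need for Bellman completeness, and makes backward simulation convergent uniformly in the time step.

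The results concern value and continuation functions, not the loss of the greedy policy, and they do not cover controlled volatility. Proposition 1 concerns the Bellman operator, so it does not exclude good behaviour of a particular monotone sieve. We do not claim that the rates in Theorems 3 and 4 are optimal.

## Appendix A: Proofs of Statements

### A.1 Proof of Theorem 1

#### A.1.1 Preliminary lemmas

We drop the index $t$. Let $\mathcal K_u(x)$ be the set of post-action values at which $Su(x)$ is attained.

**Lemma 1.** *In case (A), let $A$ be finite and $u$ strictly convex. In case (B), let $u\in\mathcal U(L,\Lambda)$ be $C^2$. Then $\mathcal K_u(x)\neq\emptyset$ for all $x$, and every Borel $F\ge0$ satisfies*
$$\int\sum_{k\in\mathcal K_u(x)}F(k)\,dx\le\frac\theta w\int F(k)\,dk .$$

*Proof. Case (A).* Let $E_a$ be the closed set of states at which $a$ is optimal. Suppose that $x\in E_a$, $x'\in E_{a'}$ and $x+a=x'+a'=k$, with $h=a'-a\ne0$. Optimality gives
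$$f(x,a)+u(k)\ge f(x,a')+u(k+h),\qquad f(x',a')+u(k)\ge f(x',a)+u(k-h).$$
Adding these and using (1) yields $2u(k)\ge u(k+h)+u(k-h)$, contrary to strict convexity. So the sets $E_a+a$ are disjoint. The left side of the claim equals $\sum_a\int_{E_a+a}F$, which is at most $\int F$.

*Case (B).* A maximizer exists because $f$ is strongly concave in $a$ and $u$ is Lipschitz. If $a$ is a maximizer and $k=K(x,a)$, the first-order condition gives $a=a^*(x,\nabla u(k))$. Hence
$$\Gamma(x,\nabla u(k))=k. \tag{A.1}$$

Let $O$ be the set of $k$ for which (A.1) has a solution $x$. By injectivity the solution is unique; call it $\Phi(k)$. The implicit function theorem shows that $a^*$ and $\Gamma$ are $C^1$, that $O$ is open, and that $\Phi$ is $C^1$ with
$$D\Phi=(D_x\Gamma)^{-1}\big(I-D_\xi\Gamma\,D^2u\big).$$

The contact set $E=\bigcup_x\mathcal K_u(x)$ consists of those $k\in O$ for which $a^*(\Phi(k),\nabla u(k))$ attains $Su(\Phi(k))$. It is therefore Borel, and $E\cap\Phi^{-1}(x)=\mathcal K_u(x)$.

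Fix $k\in E$. At the corresponding state and action, put $N=-D_a^2f$ and $R=K^1N^{-1/2}$. Differentiating the equation that defines $a^*$ gives $D_\xi\Gamma=RR^\top$, so $R^\top R\preceq\gamma I$. The second-order condition for the maximum is $(K^1)^\top D^2u\,K^1\preceq N$. Together with $D^2u\succeq-\Lambda I$, it gives
$$-\gamma\Lambda I_p\preceq R^\top D^2u\,R\preceq I_p .$$
Therefore
$$\det(I_d-RR^\top D^2u)=\det(I_p-R^\top D^2u\,R)\in[0,(1+\gamma\Lambda)^p].$$
Thus $|\det D\Phi|\le\theta/w$ on $E$. By the area formula, the left side of the claim equals $\int_EF\,|\det D\Phi|$. ∎

**Lemma 2.** *Inequality (2) holds for any nonnegative Borel weights $q,\tilde q$ that satisfy the comparison in Assumption 1, provided they are integrable in case (B).*

*Proof.* First let $A$, $u$ and $v$ be as in Lemma 1. Put $e=u-v$ and $u_s=v+se$ for $s\in[0,1]$. Lemma 1 applies to each $u_s$.

For fixed $x$, the function $s\mapsto Su_s(x)$ is a finite-valued supremum of affine functions. It is convex and continuous on $[0,1]$, hence absolutely continuous. Let $\pi(s,x)$ be its derivative where this exists, and zero elsewhere.

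Each $k\in\mathcal K_{u_s}(x)$ gives a supporting line of slope $e(k)$. So $\pi(s,x)=e(k)$ at every interior point of differentiability. It follows that, for $0<s<1$,
$$\pi(s,x)^2\,\tilde q(x)\le w\sum_{k\in\mathcal K_{u_s}(x)}e(k)^2q(k).$$
The Cauchy–Schwarz inequality, Tonelli's theorem and Lemma 1 now give
$$\int(Su-Sv)^2\tilde q\le\int_0^1\!\!\int\pi(s,x)^2\tilde q(x)\,dx\,ds\le\theta\int e^2q .$$

For general data in case (A), add $|\cdot|^2/j$ to both functions, which leaves $e$ unchanged. Replace $A$ by increasing finite subsets $A_j$ with dense union. The resulting suprema converge pointwise to $Su$ and $Sv$, and Fatou's lemma applies.

In case (B), mollify $u$ and $v$. The mollifications remain in $\mathcal U(L,\Lambda)$ and converge uniformly. So do their images under $S$, since $S$ is non-expansive in the supremum norm. The weights are integrable, so the inequality passes to the limit. ∎

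#### A.1.2 Proof of the main result

Lemma 2 gives (2). Jensen's inequality gives $\|Ph\|^2\le\varphi^2\int h^2\tilde q$, and (3) follows. ∎

### A.2 Proof of Proposition 1

(i) A continuous function that is not convex is not midpoint convex. So there are $k$, $h\ne0$ and $r$ with
$$u(k-h)-u(k)<r<u(k)-u(k+h).$$
Take $A=\{0,h\}$, $f(x,0)=0$ and $f(x,h)=r$. Action $0$ is strictly optimal at $k$, and action $h$ is strictly optimal at $k-h$.

Let $\beta$ be supported in a sufficiently small ball about $k$. For small $s$, the same actions remain optimal at all affected states, so
$$S(u+s\beta)(x)-Su(x)=s\beta(x)+s\beta(x+h).$$
The two terms have disjoint supports.

(ii) Fix $0<\Lambda'<\Lambda$. Choose a smooth $\chi$ with $0<\chi'<L/\sqrt d$ and $-\Lambda'\le\chi''\le0$, such that $\chi''=-\Lambda'$ near zero. Put $v(k)=\sum_i\chi(k_i)$. Let $0\ne\beta\in C_c^\infty$ be supported where $D^2v=-\Lambda'I$. For small $s$, the function $u=v+s\beta$ is concave, increasing and in $\mathcal U(L,\Lambda)$.

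The optimal post-action value $k(x)$ for $v$ is unique. It is the inverse of the diffeomorphism $k\mapsto k-\gamma\nabla v(k)$. By the envelope theorem, $(Su-Sv)(x)/s\to\beta(k(x))$ as $s\to0$. A change of variables gives
$$\int\beta(k(x))^2dx=(1+\gamma\Lambda')^d\int\beta^2 .$$
Apply Fatou's lemma and let $\Lambda'\uparrow\Lambda$. ∎

### A.3 Proof of Theorem 2

#### A.3.1 Preliminary lemma

**Lemma 3.** *Let $(Z^{(m)},Y^{(m)})$ be i.i.d., with $Z\sim\mathsf Q$, regression function $y\in L^2(\mathsf Q)$ and $\mathbb E\operatorname{Var}(Y\mid Z)\le\nu$. Let $\mathcal H\subset L^2(\mathsf Q)$ be nonempty, closed and convex, with constants $D,J,\Upsilon$ as in Assumption 2. Suppose $M\ge34\Upsilon^2\max\{T,\log J\}$. For $C\in L^2(\mathsf Q)$, put*
$$\rho=\operatorname{dist}(C,\mathcal H),\qquad\omega=\operatorname{dist}(y,\mathcal H),\qquad s^2=\Upsilon^2\nu/M+D^2e^{-M/(9\Upsilon^2)} .$$
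*Then the least-squares fit $\hat h$ over $\mathcal H$ satisfies*
$$\mathbb E\|\hat h-C\|^2\le\Big(1+\frac1T\Big)\|y-C\|^2+\rho\min\{\rho,4(\omega+s)\}+\frac{\rho^2}T+17s^2 .$$

*Proof.* Put $\eta^2=\Upsilon^2/M\le1/(34T)$. Let $\bar h$ and $z$ be the projections of $y$ and $C$ onto $\mathcal H$. Set $W=\hat h-\bar h$ and $v=\bar h-z$.

Let $\boldsymbol\phi$ be an orthonormal basis of the space of differences, so that $|\boldsymbol\phi|\le\Upsilon$. We identify $W$ and $v$ with their coefficient vectors. Write $\mathbb P_M$ for the sample average, and $\mathbb G$ for the sample average minus the population average. Define
$$\hat\Phi=\mathbb P_M[\boldsymbol\phi\boldsymbol\phi^\top],\qquad \zeta=\mathbb G[(Y-\bar h)\boldsymbol\phi].$$
Since $\bar h$ and $v$ are deterministic, independence gives
$$\mathbb E|\zeta|^2\le\eta^2(\nu+\omega^2),\qquad \mathbb E|(\hat\Phi-I)v|^2\le\eta^2\|v\|^2. \tag{A.2}$$
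Convexity of $\mathcal H$ gives
$$\mathbb P_M[(\hat h-Y)(\hat h-h)]\le0\quad\text{for all }h\in\mathcal H. \tag{A.3}$$

*Step 1: the size of $W$.* Take $h=\bar h$ in (A.3). Since $\langle y-\bar h,W\rangle\le0$, we obtain $W^\top\hat\Phi W\le\zeta\cdot W$. Hence $\|W\|\le2|\zeta|$ when $\lambda_{\min}(\hat\Phi)>1/2$, while $\|W\|\le D$ always.

We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Consider independent positive semidefinite matrices of size at most $J$ and norm at most $\eta^2$, whose means sum to $I$. Their sum has an eigenvalue at most $1/2$ with probability at most $J(2/e)^{1/(2\eta^2)}$. Since $\log J\le1/(34\eta^2)$, this probability is at most $e^{-1/(9\eta^2)}$. Therefore
$$\mathbb E\|W\|^2\le4s^2+4\eta^2\omega^2,\qquad \mathbb E\|\hat h-y\|\le\omega+\mathbb E\|W\|\le2(\omega+s). \tag{A.4}$$

*Step 2: the empirical remainder.* Taking $h=z$ in (A.3) gives
$$\langle\hat h-y,\hat h-z\rangle\le\mathcal R:=\mathbb G[(Y-\bar h-W)(v+W)].$$
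Expanding,
$$\mathcal R=\mathbb G[(Y-\bar h)v]+\zeta\cdot W-W^\top(\hat\Phi-I)v+W^\top(I-\hat\Phi)W .$$
The first term has mean zero. The other three sum to at most $\frac12|\zeta|^2+2\|W\|^2+\frac12|(\hat\Phi-I)v|^2$. The projection inequality also gives
$$\omega^2+\|v\|^2\le\|y-z\|^2\le2\|y-C\|^2+2\rho^2.$$
Combining these facts with (A.2) and (A.4),
$$2\,\mathbb E\mathcal R\le17s^2+17\eta^2(\omega^2+\|v\|^2)\le17s^2+\frac{\|y-C\|^2+\rho^2}{T}. \tag{A.5}$$

*Step 3: conclusion.* We have the identity
$$\|\hat h-C\|^2=\|y-C\|^2+\big[2\langle\hat h-y,z-C\rangle-\|\hat h-y\|^2\big]+2\langle\hat h-y,\hat h-z\rangle .$$
The bracket is at most $\min\{\rho^2,\,2\rho\|\hat h-y\|\}$, and the last term is at most $2\mathcal R$. Take expectations and apply (A.4) and (A.5). ∎

#### A.3.2 Proof of the main result

Condition on the samples of the steps after $t$. The regression function at step $t$ is $y=P\hat V_{t+1}$. For $t=T-1$ it equals $C_t$. For $t<T-1$, we have $\operatorname{dist}(y,\mathcal H_t)\le\omega_t$, and Theorem 1 gives
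$$\|y-C_t\|^2\le\psi\|\hat C_{t+1}-C_{t+1}\|^2 .$$
Apply Lemma 3 with $C=C_t$, take expectations and iterate. Since $(1+1/T)^T<3$, this proves (4). ∎

### A.4 Proof of Theorem 3

#### A.4.1 Proof of part (i)

*Shape of the continuation functions.* Let $u\in\mathcal U(L',\Lambda')$ and fix $a$. The function $x\mapsto f_t(x,a)+u(K(x,a))$ belongs to
$$\mathcal U\big((1+\delta b_1)L'+\delta\ell_1,\ \ (1+\delta b_1)^2\Lambda'+\delta b_2L'+\delta\ell_2\big). \tag{A.6}$$
This follows from the chain rule for smooth $u$, and by mollification in general. Suprema and averages of translates preserve the class (A.6). By induction, $C_t\in\mathcal U(L,\Lambda)$ for all $t$. Also $|C_t|\le g_0+\tau\ell_0$, where the lower bound uses the zero action.

*Amplification.* Here $\Gamma(x,\xi)=x+\delta b(x)+\delta BB^\top\xi$. The conditions on $\Gamma$ in case (B) hold with $\gamma=\delta\|B\|^2$ and $\mu=(1-\delta b_1)^d$.

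Apply Lemma 2 on $\mathbb R^d$ to periodic $u,v$, with $q=\tilde q$ the probability density proportional to $e^{-|x|/R}$. Let $R\to\infty$. Since $\Gamma(x,\xi)-x$ is bounded for $|\xi|\le L$, we have $w\to1$. Integrals of continuous periodic functions against $q$ tend to their means. So (2) holds on the torus with $w=1$.

As $P$ is an $L^2$ contraction on the torus, (3) holds with $\psi=(1+\gamma\Lambda)^p/\mu$. This gives
$$1\le\psi^T\le\exp\big(\tau(p\|B\|^2\Lambda+2db_1)\big).$$
The proof of Theorem 2 now applies, with $\Upsilon^2=J$ and $D=2(g_0+\tau\ell_0)$.

*Approximation error.* The second difference $C_t(\cdot+h)+C_t(\cdot-h)-2C_t$ has mean zero and is at least $-\Lambda|h|^2$. Its $L^1$ norm is therefore at most $2\Lambda|h|^2$. Its supremum norm is at most $2L|h|$, so its $L^2$ norm is at most $2(L\Lambda)^{1/2}|h|^{3/2}$.

Let $\mathcal J$ be a product of Jackson kernels. It is an even trigonometric polynomial of degree at most $n$ in each variable, and a probability density on $[-\pi,\pi]^d$ with second moment at most $cn^{-2}$ (DeVore and Lorentz 1993, Chapter 7). The convolution $C_t*\mathcal J$ belongs to the sieve. By evenness and Minkowski's inequality,
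$$\rho_t\le(L\Lambda)^{1/2}\int|h|^{3/2}\mathcal J(h)\,dh\le cn^{-3/2}.$$

*Completeness error.* Let $u$ be in the sieve. Its Lipschitz bound gives
$$|S_tu-u|\le\delta\big(\ell_0+Lb_0+\|B\|^2L^2/2\big).$$
Comparing Fourier multipliers gives $\|Pu-u\|\le\frac\delta2\|\Sigma\|^2\|\Delta u\|$.

The Laplacian $\Delta u$ has mean zero and is at least $-d\Lambda$, so its $L^1$ norm is at most $2d\Lambda$. Bernstein's inequality, applied to each $\partial_iu$, gives $|\Delta u|\le dnL$. Hence $\|\Delta u\|\le c\sqrt n$. Since the sieve does not depend on $t$,
$$\omega_t\le\sup_u\|PS_{t+1}u-u\|\le c\,\delta\,(1+\|\Sigma\|^2\sqrt n)\qquad(t<T-1).$$

*Sampling error.* By (A.6), the functions $\hat V_{t+1}$ are uniformly Lipschitz, so $\nu_t\le c\delta$. Using $e^{-x/9}\le cx^{-2}$ and $J/M\le1/T$, we get
$$s_t^2\le\frac{cJ}{MT}\le\frac c{T^2}.$$

*Summation.* In (4), the terms $17s_j^2$ sum to at most $cJ/M$. The terms $\rho_j^2/T$, and the first term for $j=T-1$, contribute at most $cn^{-3}$. The remaining first terms sum to at most
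$$c\min\big\{Tn^{-3},\ n^{-3/2}(1+\|\Sigma\|^2\sqrt n)\big\}.$$
This proves part (i). ∎

#### A.4.2 Proof of part (ii)

Let $\Pi$ be the orthogonal projection onto the raw sieve. Define $u_{T-1}=\cos$ and $u_t=\Pi Su_{t+1}$.

Fix $n$ and $T$, and let $M\to\infty$. The empirical projection of $Su_{t+1}$ converges to $u_t$ by the law of large numbers. The empirical projection is bounded as an operator in the supremum norm when $\lambda_{\min}(\hat\Phi)>1/2$, and $S$ is non-expansive in that norm. Backward induction gives $\hat C_t\to u_t$ uniformly, in probability.

If $|u''|\le m$ and $\delta m<1$, Taylor's formula gives
$$\frac{\delta(u')^2}{2(1+\delta m)}\le Su-u\le\frac{\delta(u')^2}{2(1-\delta m)} .$$
Thus $\Pi Su=u+\delta\,\Pi((u')^2/2)+O(\delta^2)$, uniformly on bounded subsets of the sieve. Up to this local error, the recursion is Euler's method for the finite-dimensional equation
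$$\partial_sU=\Pi(U_x^2/2),\qquad U(0)=\cos .$$

The projection $\Pi$ is self-adjoint and fixes $U_{xx}$. Integration by parts therefore gives
$$\frac d{ds}\|U_x\|^2=-2\langle U_{xx},\Pi(U_x^2/2)\rangle=-\langle U_{xx},U_x^2\rangle=0 .$$
So $\|U_x\|^2=1/2$ at all times, and the mean of $U$ grows at the constant rate $1/4$. In particular, the solution is global.

The vector field is smooth, so Euler's method converges, and $u_0\to U(8)$ as $T\to\infty$. The mean of $U(8)$ is $2$. ∎

### A.5 Proof of Theorem 4

*Shape.* Let $\mathcal V$ be the class of nonnegative, convex, nondecreasing, $1$-Lipschitz functions on $[0,\infty)$. With $k=y/(1-y)$ and right derivatives,
$$(u^\sharp)'(y)=u'(k)-\big(u(k)-ku'(k)\big). \tag{A.7}$$
Under (7), $u$ is convex, $u'(0)=\beta_0+n(\beta_1-\beta_0)\ge0$, and its slope at infinity is $\beta_n\le1$. So every fitted function lies in $\mathcal V$ and has the correct value at zero.

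The third entry of (6) may be replaced by the affine function
$$G_i+(1-\kappa)(W-G_i)+C_t(0,i').$$
Indeed, the two agree for $W\ge G_i$, and both are dominated by the second entry otherwise. Hence (6) preserves $\mathcal V$, for the true and the fitted functions alike. Since $\varphi\,\mathbb E\varepsilon\le1$, induction gives $C_t(\cdot,i)\in\mathcal V$.

The same induction shows that $C_t(k,i)/k$ is nonincreasing in $k$. This property is preserved by maxima and by the expectation step, and it holds for the affine entry. The second entry $F(W)=G+u((W-G)_+)$ is constant for $W\le G$. For $k=W-G>0$,
$$F(W)-WF'(W)=G\,(1-u'(k))+u(k)-ku'(k)\ge0 .$$
Thus $0\le u-ku'\le u(0)$ for $u=C_t(\cdot,i)$, where the upper bound is convexity. By (A.7), $u^\sharp$ is $c_0$-Lipschitz.

*Approximation.* For this $u$, the coefficients $\beta_j=u^\sharp(j/n)$ satisfy (7), by convexity and (A.7). Let $\mathcal B$ be the corresponding Bernstein polynomial. Jensen's inequality and the binomial variance give
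$$0\le\mathcal B-u^\sharp\le\frac{c_0}{2\sqrt n}.$$
Also $\int_0^1\mathcal B=(n+1)^{-1}\sum_ju^\sharp(j/n)$, and $j/n\in[\frac j{n+1},\frac{j+1}{n+1}]$. So $\int_0^1(\mathcal B-u^\sharp)\le c_0/(n+1)$. Multiplying the two bounds gives $2\rho^2\le c_0^2n^{-3/2}$.

*Regression.* Apply Lemma 3 in the variable $U$. The Legendre basis gives $J=\Upsilon=n+1$. Two functions in $\mathcal V$ that agree at zero differ by at most $k$, so we may take $D=1$. Since $\hat V_{t+1}(\cdot,i)$ is $1$-Lipschitz,
$$\operatorname{Var}(Y\mid U)\le\varphi^2\operatorname{Var}\varepsilon\le e^{\sigma^2\delta}-1 .$$
The last three terms in Lemma 3 therefore sum to at most $\mathcal E$.

*Amplification.* Put $q(k)=(1+k_+)^{-4}$ on $\mathbb R$. Put $\tilde q(x)=\mathbb E[\varepsilon^{-1}q(x/\varepsilon)]$ for $x\ge0$, and $\tilde q(x)=0$ for $x<0$. Jensen's inequality gives $\|Ph\|^2\le\varphi^2\int h^2\tilde q$. For $x\ge0$ and $y=x/(1+x)$, convexity in $y$ gives
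$$\frac{\tilde q(x)}{q(x)}=\mathbb E\big[\varepsilon^{-1}(1-y+y/\varepsilon)^{-4}\big]\le w:=\max\{\mathbb E\varepsilon^{-1},\mathbb E\varepsilon^3\}.$$
The lognormal moments give $\varphi^2w=\psi$. As $q$ is nonincreasing, $\tilde q(x)\le wq(x+a)$ for $a\in\{0,-G_i\}$.

Extend $C_t(\cdot,i)$ and $\hat C_t(\cdot,i)$ to the negative half-line by their common value at zero. Both extensions are convex, and their difference vanishes there.

For $i\ge1$, the first two entries of (6) form a model of type (A), to which Lemma 2 applies. The third entry is the same for the true and the fitted functions, so including it cannot increase their difference.

For $i=0$, bound the squared difference of the maxima by the sum of the squared differences of the first two entries, and use the comparison of weights directly.

Write $m_t(i)=\mathbb E\|\hat C_t(\cdot,i)-C_t(\cdot,i)\|^2$, with $m_T\equiv0$, and put $\bar\psi=(1+1/T)\psi$. We obtain
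$$m_t(i)\le\bar\psi\,m_{t+1}(i)+\mathcal E\quad(i\ge1),\qquad m_t(0)\le\bar\psi\,\big(m_{t+1}(0)+m_{t+1}(t+1)\big)+\mathcal E .$$
Unrolling these recursions produces at most $T$ and $T(T+1)/2$ terms, respectively. Each term is at most $3\max\{1,\psi^T\}\mathcal E$.

*The price.* The difference $\hat C_0(\cdot,0)-C_0(\cdot,0)$ is $1$-Lipschitz and vanishes at zero. Let $h\le1$ be its absolute value at $1$. On $[1-h,1]$, its absolute value is at least $h-(1-k)$, and the weight $(1+k)^{-4}$ is at least $1/16$. Its squared norm is therefore at least $h^3/48$. ∎
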